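# OPTIMAL PREDICATE-INDEPENDENT MONOTONIC ENCODINGS FOR EXPLAINABLE GNNs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotonic graph neural networks (MGNNs) transform knowledge graphs in a way that Datalog rules can explain, but over the linear-size encoding of Tena Cucala et al. (2022) they realise only tree-like rules. We determine how large an encoding must be to support other rules. We consider all encodings whose graph structure does not depend on the predicates of the facts, and that are *monotonic*: for no signature and no MGNN does adding facts retract a prediction. Take any constant-free Datalog program that omits some binary predicate from its rule bodies, and let $w$ be the least fractional hypertree width of an equivalent program. We prove that realising one round of this program requires $\Omega(m^w)$ vertices in the worst case on knowledge graphs of size $m$. A single encoding of size $O(m^w)$ supports all programs of width at most $w$. The same bounds hold for sum aggregation if monotonicity is required of such networks too. Finally, we give rules for which monotonicity almost doubles the exponent.

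## 1 INTRODUCTION

A graph neural network (GNN) is applied to a knowledge graph (KG) by encoding the KG as a graph with numeric features, running the network, and decoding the result into facts. Tena Cucala et al. (2022) designed these stages so that Datalog rules explain every prediction. Their encoding has a vertex for each constant and for each pair of constants that share a fact. Their *monotonic* GNNs (MGNNs) use nonnegative weights and max aggregation. Whatever weights are learned, the resulting transformation is monotonic under homomorphisms (their Theorem 8) and equivalent to a program of tree-like rules (their Theorem 10). They leave more complex rules, such as transitivity, for future work.

Many useful rules are not tree-like. A conference system, for example, might need the following two.

$$\mathit{Conflict}(x,z) \leftarrow \mathit{Bids}(x,z) \wedge \mathit{Supervises}(x,y) \wedge \mathit{Wrote}(y,z) \tag{1}$$

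$$\mathit{Conflict}(x,z) \leftarrow \mathit{Bids}(x,z) \wedge \mathit{Leads}(x,u) \wedge \mathit{Employs}(u,y) \wedge \mathit{Wrote}(y,z) \tag{2}$$

Both become expressible if the encoding has a vertex for every triple of constants, but this is far too expensive. One may hope to do better with carefully chosen auxiliary vertices, such as clusters, hash buckets, or selected tuples. Results about a particular encoding cannot rule this out.

We prove a tight bound for all encodings that retain two properties of the original one. First, the structure of the encoded graph may depend on which constants occur together, but predicates appear only in the features. Second, for no signature and no MGNN does adding facts retract a prediction. We do not assume that vertices stand for tuples, that the encoding is computable, or that it treats constants symmetrically.

Let $\mathcal P$ be a constant-free program such that some binary predicate of the KG occurs in no rule body. We show that the smallest such encoding over which an MGNN realises $\mathcal P$ has $\Theta(m^w)$ vertices in the worst case on KGs of size $m$. Here $w$ is the least fractional hypertree width of a program equivalent to $\mathcal P$. Thus, rule (1) costs $\Theta(m^{3/2})$ and rule (2) costs $\Theta(m^2)$. For each $w$, one encoding is optimal for all programs of width $w$, and it preserves full monotonicity under homomorphisms.

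This shows how far the restriction to tree-like rules can be relaxed. Under our assumptions, encodings with $o(m^{3/2})$ vertices add only disconnected bodies and atoms of the form $R(x,x)$. Further rules become available exactly at sizes $m^{3/2}, m^2, m^{5/2}$, and so on.

The bound is caused in part by monotonicity itself. For each $n\ge3$, we give a rule that needs $\Omega(m^n)$ vertices, but only $O(m^{n/2+1})$ if the second property is dropped. Our proof must therefore compare the encodings of different KGs, because a lower bound for networks on one fixed graph would be too weak.

All proofs omitted from the main text are in the appendix.

## 2 ENCODING SCHEMES FOR KNOWLEDGE GRAPHS

We fix a countably infinite set of *constants*. A *signature* is a finite list of unary and binary predicates, and a *dataset* is a finite set of facts $A(a)$ or $R(a,b)$ over a signature. A *rule* $r$ has the form $H \leftarrow B_1\wedge\dots\wedge B_n$, where each variable of the head $H$ occurs in the body. All rules in this paper are constant-free. A *program* is a finite nonempty set of rules.

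Set $T_r(D)$ contains $H\nu$ for each substitution $\nu$ that maps the body of $r$ into $D$. For a set of rules $\mathcal P$, we let $T_{\mathcal P}(D)=\bigcup_{r\in\mathcal P}T_r(D)$. We write $T\subseteq T'$ if $T(D)\subseteq T'(D)$ for each dataset $D$ over the signature. Programs are *equivalent* if their operators coincide.

Graphs are finite and undirected, and they may have loops. We write $\|G\|$ for the total number of vertices and edges of $G$. A *graph homomorphism* is a mapping of vertices that preserves adjacency. The *primal graph* of a dataset $D$ has the constants of $D$ as vertices, and an edge between $a$ and $b$ for each fact $R(a,b)$. For a fixed signature, its size is $\Theta(|D|)$. The primal graph $G_r$ of the body of a rule $r$ is defined in the same way on variables.

**Definition 1.** *An* encoding scheme *$\mathcal E$ has a finite set $\mathsf{Col}$ of colours. To each graph $G$ whose vertices are constants, it assigns a graph $\mathcal E(G)$ with one edge set per colour. Graph $\mathcal E(G)$ contains*

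- *a vertex $v_a$ for each vertex $a$ of $G$;*
- *a vertex $v_{a,b}$ for each ordered pair of adjacent vertices of $G$, and possibly for other pairs of vertices of $G$; and*
- *any finite number of* auxiliary *vertices.*

*Vertices of the first two kinds are* named, *and distinct names denote distinct vertices. The* size *$s_{\mathcal E}(m)$ is the supremum of the number of vertices of $\mathcal E(G)$ over all $G$ with $\|G\|\le m$.*

*The* encoding *of a dataset $D$ with primal graph $G$ is $\mathcal E(G)$ with one feature per predicate. Feature $U$ is $1$ at $v_{\mathbf a}$ if $U(\mathbf a)\in D$, and all other features are $0$.*

A scheme is thus predicate-independent, and it can be used with any signature. Its edges are unrestricted, and it can mark vertices by loops of dedicated colours. The encoding of Tena Cucala et al. (2022) is a scheme of linear size with four colours and no auxiliary vertices.

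**Definition 2.** *An* MGNN *$\mathcal M$ with $L$ layers computes, for $1\le\ell\le L$ and each vertex $v$, the vector*

$$\mathbf v^\ell=\sigma\Big(\mathbf A^\ell\mathbf v^{\ell-1}+\sum_{c\in\mathsf{Col}}\mathbf B^\ell_c\max\{\mathbf u^{\ell-1}\mid u\in N_c(v)\}+\mathbf b^\ell\Big). \tag{3}$$

*Here $\mathbf v^0$ is the input feature vector, $N_c(v)$ is the set of $c$-neighbours of $v$, the maximum is taken element-wise, and $\max\emptyset=\mathbf 0$. All matrices are nonnegative, and $\sigma$ is nondecreasing with nonnegative values. Vector $\mathbf v^L$ has one element per predicate, and a nondecreasing function $\mathsf{cls}$ maps each element to an* output *in $\{0,1\}$.*

*In a* max-sum MGNN, *each layer may replace the maximum by the sum of the $k$ largest values, counted with multiplicity, for some $k\le\infty$.*

*Dataset $T_{\mathcal E,\mathcal M}(D)$ contains each fact $U(\mathbf a)$ such that the encoding of $D$ has a vertex $v_{\mathbf a}$ and $\mathcal M$ outputs $1$ for $U$ there. Network $\mathcal M$* realises *$\mathcal P$ over $\mathcal E$ if $T_{\mathcal E,\mathcal M}=T_{\mathcal P}$.*

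Max-sum aggregation was studied by Tena Cucala et al. (2023). Unlike them, we do not require $\sigma$ to be unbounded. From now on, $\mathcal C$ denotes either the class of all MGNNs or the class of all max-sum MGNNs. Our statements hold for both choices.

**Definition 3.** *A scheme $\mathcal E$ is* $\mathcal C$-monotonic *if, for each signature, each $\mathcal M\in\mathcal C$ for that signature, and all datasets $D\subseteq D'$, we have $T_{\mathcal E,\mathcal M}(D)\subseteq T_{\mathcal E,\mathcal M}(D')$.*

Every Datalog program has this property. The condition is therefore necessary if a scheme is to guarantee, before training, that the learned model has an equivalent program. It holds for both classes whenever extending $G$ only adds vertices and edges to $\mathcal E(G)$.

Tena Cucala et al. (2022) establish a stronger property for their scheme. An operator $T$ is *monotonic under homomorphisms* if $h(D)\subseteq D'$ implies $h(T(D))\subseteq T(D')$ for each mapping $h$ of constants. Our lower bound assumes only Definition 3, while our upper bound achieves the stronger property for MGNNs.

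## 3 THE SIZE NEEDED TO REALISE A DATALOG PROGRAM

We first recall fractional hypertree width (Grohe & Marx, 2014) in a form that suits predicates of arity at most two.

**Definition 4.** *For a set $S$ of vertices of a graph $G$, let $\rho_G(S)$ be the maximum of $\sum_{a\in S}\mu(a)$ over all $\mu:S\to[0,1]$ such that $\mu(a)+\mu(b)\le1$ for all distinct adjacent $a,b\in S$.*

*A* tree decomposition *of a rule $r$ is a finite tree whose nodes are labelled by sets of variables of $r$, called* bags. *The variables of each atom, including the head, must lie together in some bag. The nodes whose bags contain any given variable must form a subtree.*

*Number $\mathsf{fhw}(r)$ is the minimum, over all tree decompositions of $r$, of the largest value of $\rho_{G_r}$ on a bag. The* width *of a program $\mathcal P$ is the minimum of $\max_{r\in\mathcal P'}\mathsf{fhw}(r)$ over all programs $\mathcal P'$ equivalent to $\mathcal P$.*

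By linear programming duality, $\rho_{G_r}(S)$ is the least weight of a fractional cover of $S$ by body atoms. Widths belong to $\{1,\frac32,2,\dots\}$ by Lemma A1.

The width can be read off a program without redundancies. A *homomorphism* between rules is a mapping of variables that sends the head to the head and body atoms to body atoms. A program is *reduced* if there is no homomorphism between two distinct rules, and each homomorphism from a rule to itself is bijective. The following adapts a known fact about conjunctive queries (Chen et al., 2020).

**Proposition 5.** *Each program is equivalent to a reduced program. The width of a reduced program $\mathcal P$ is $\max_{r\in\mathcal P}\mathsf{fhw}(r)$.*

A set of rules has a *spare predicate* if some binary predicate of the signature occurs in none of its bodies. For rules (1) and (2), predicate $\mathit{Conflict}$ is spare. We can now state our main result.

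**Theorem 6.** *Let $\mathcal E$ be a $\mathcal C$-monotonic scheme, let $\mathcal M\in\mathcal C$, and let $\mathcal P$ be a possibly infinite set of rules with a spare predicate. For each rule $r$ with*

$$T_r\subseteq T_{\mathcal E,\mathcal M}\subseteq T_{\mathcal P},$$

*there is a rule $r'$ such that $T_r\subseteq T_{r'}\subseteq T_{\mathcal P}$ and $s_{\mathcal E}(m)=\Omega(m^{\mathsf{fhw}(r')})$.*

The theorem also covers networks that are merely sound for $\mathcal P$. Over a small encoding, such a network captures only rules that follow from a consequence of $\mathcal P$ of small width. The bound counts vertices only, so extra edges do not help. The depth and dimension of $\mathcal M$ affect only the hidden constant.

The proof describes a prediction by a tree-shaped pattern that reads facts at some of its nodes. By giving each such reading its own predicate, we deduce from monotonicity that whatever the pattern can read in one graph, it can read in every larger graph. We then choose a way of matching the pattern that involves as many distinct constants as possible, using Ramsey's theorem to remove any dependence on their names. The pattern becomes a tree decomposition of the facts that it reads. Finally, we replace the constants of one bag by many copies. Different choices of copies must use different vertices of the encoding, since otherwise two matches could be spliced into one with more distinct constants.

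For the upper bound, we use schemes whose vertices do stand for tuples. For a tuple $\mathbf a=(a_1,\dots,a_j)$ and a mapping $\iota:\{1,\dots,j'\}\to\{1,\dots,j\}$, let $\mathbf a\iota=(a_{\iota(1)},\dots,a_{\iota(j')})$. We regard both $j$ and $j'$ as part of $\iota$.

**Definition 7.** *Let $d\ge2$. For each graph $G$, let $W(G)$ be a family of sets of at most $d$ vertices that is closed under subsets and contains all singletons and edges. The* tuple scheme *for $W$ has colours $c_\iota$ and $c'_\iota$ for each $\iota$ as above with $0\le j,j'\le d$.*

*On $G$, it has a vertex $v_{\mathbf a}$ for each tuple $\mathbf a$ of length at most $d$ whose set of entries is in $W(G)$. For each such $\mathbf a$ and each applicable $\iota$, it has a* link vertex *joined to $v_{\mathbf a}$ by colour $c_\iota$ and to $v_{\mathbf a\iota}$ by colour $c'_\iota$. The vertices for tuples of length one and two are the named vertices.*

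**Definition 8.** *For $w\in\{1,\frac32,2,\dots\}$, scheme $\mathcal U_w$ is the tuple scheme with $d=2w$ and $W(G)=\{S\mid\rho_G(S)\le w\}$.*

For example, $\mathcal U_1$ uses the empty set, the vertices, and the edges of $G$, and $\mathcal U_{3/2}$ adds the triangles.

**Theorem 9.** *Scheme $\mathcal U_w$ has the following properties.*

1. *Graph $\mathcal U_w(G)$ has $O(\|G\|^w)$ vertices and edges.*
2. *The scheme is $\mathcal C$-monotonic, and $T_{\mathcal U_w,\mathcal M}$ is monotonic under homomorphisms for each MGNN $\mathcal M$.*
3. *Each program of width at most $w$ is realised over $\mathcal U_w$ by an MGNN with ReLU activation.*

**Corollary 10.** *Let $\mathcal P$ be a program of width $w$ with a spare predicate. Each $\mathcal C$-monotonic scheme over which a network in $\mathcal C$ realises $\mathcal P$ has size $\Omega(m^w)$. Scheme $\mathcal U_w$ is such a scheme, and its size is $O(m^w)$.*

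Indeed, applying Theorem 6 to each $r\in\mathcal P$ gives rules $r'$ that together are equivalent to $\mathcal P$. One of them must satisfy $\mathsf{fhw}(r')\ge w$. The second claim is Theorem 9.

Since widths are multiples of $\frac12$, each program with a spare predicate that is realised over some monotonic scheme of size $o(m^{w+1/2})$ is already realised over $\mathcal U_w$. Consider $w=1$. A bag of value at most $1$ has at most two variables, and if it has two then they are adjacent. Hence $\mathsf{fhw}(r)=1$ exactly when $G_r$ without its loops is a forest and any two distinct head variables are adjacent. These are the tree-like rules of Tena Cucala et al. (2022), extended by disconnected bodies and atoms $R(x,x)$.

## 4 EXAMPLES AND THE COST OF MONOTONICITY

**Rules for KG completion.** Table 1 applies Corollary 10 to common rule shapes, assuming a spare predicate. A *chain rule* of length $n$ has the form

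$$R(x_0,x_n)\leftarrow S_1(x_0,x_1)\wedge\dots\wedge S_n(x_{n-1},x_n).$$

Its *guarded* variant adds a body atom $C(x_0,x_n)$, so that only given candidate pairs are classified. We take the body predicates to be distinct. Rules (1) and (2) are guarded chain rules. The *biclique rule* $r_n$ is

$$A(x_1)\leftarrow\bigwedge_{1\le i,j\le n}R_{i,j}(x_i,y_j).$$

| Rule | Optimal size of a monotonic scheme |
|---|---|
| Tree-like | $\Theta(m)$ |
| Guarded chain of length $2$ | $\Theta(m^{3/2})$ |
| Guarded chain of length at least $3$ | $\Theta(m^2)$ |
| Transitivity, or chain of length at least $2$ | $\Theta(m^2)$ |
| Biclique rule $r_n$ with $n\ge3$ | $\Theta(m^n)$ |

Table 1: Worst-case encoding sizes for individual rules

Each rule in the middle three rows has only the identity as a homomorphism to itself, so Proposition 5 applies. The bags $\{x_0,x_i,x_{i+1}\}$ give the upper bounds. In a guarded chain, the cycle forces a bag with at least three variables. These form a triangle if $n=2$, and they include a nonadjacent pair otherwise. In the unguarded rules, the head variables are a nonadjacent pair.

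**Dropping monotonicity.** A scheme that need not be monotonic can choose its tuples according to the degrees in the input. This can almost halve the exponent.

**Theorem 11.** *Let $n\ge3$, and take a signature in which $r_n$ has a spare predicate. Each $\mathcal C$-monotonic scheme over which a network in $\mathcal C$ realises $\{r_n\}$ has size $\Omega(m^n)$. However, an MGNN realises $\{r_n\}$ over a tuple scheme with $O(m^{n/2+1})$ vertices and edges.*

The second model is equivalent to a rule, so it is itself monotonic under homomorphisms. The extra vertices are needed only to guarantee monotonicity for all the networks that training might produce.

**The other assumptions.** Some restriction on access to predicates is necessary. An encoder that sees the whole dataset could evaluate rule (2) itself and mark the answers by coloured loops, using a linear number of vertices.

The spare predicate is needed for a similar reason. Suppose that $R$ is the only binary predicate, and consider the program that derives $A(x)$ from each orientation of an $R$-triangle through $x$. It has width $\frac32$. Its answers depend only on the primal graph, so a monotonic scheme of linear size can mark them.

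## 5 RELATED WORK

*The correspondence between monotonic GNNs and Datalog* was established by Tena Cucala et al. (2022) and extended to max-sum aggregation by Tena Cucala et al. (2023). The latter work observes that expressivity depends on the encoding. It describes several encodings by rules, including one with a vertex for every pair of constants. Wałęga & Cuenca Grau (2026) characterise monotonic GNNs by existential-positive modal logics. These results take the encoding as given, whereas we optimise over encodings.

*Higher-order GNNs* compute on sets or tuples of vertices (Morris et al., 2019), on sparse families of tuples (Morris et al., 2022), or on matches of fixed patterns (Schönherr et al., 2026). Scheme $\mathcal U_w$ belongs to this family. Its analysis combines standard database techniques (Yannakakis, 1981; Atserias et al., 2013; Grohe & Marx, 2014). Our main contribution is the matching lower bound.

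*Size bounds for factorised representations* are the closest earlier results. Olteanu & Závodný (2015) relate fractional hypertree width to representations of query results that follow a prescribed decomposition. Berkholz & Vinall-Smeeth (2025) prove lower bounds without a prescribed decomposition, and Fan et al. (2024) obtain tight bounds for tropical circuits in terms of entropic width. These works bound a circuit built for one database. By Theorem 11, an argument about one graph at a time cannot give our exponent. In Theorem 6, a decomposition is instead derived from monotonicity, even though the network may read facts repeatedly and only decides whether a match exists.

*Several proof ideas* are borrowed. Splicing two runs is the fooling-set argument for nondeterministic automata (Birget, 1992). Removing identifiers by Ramsey's theorem follows Naor & Stockmeyer (1995). Our treatment of sum aggregation uses colour coding (Alon et al., 1995), and our weighted copies follow Atserias et al. (2013). Splitting vertices by degree, as in Theorem 11, goes back at least to Alon et al. (1997), and such splitting is known to beat fractional hypertree width in query evaluation (Marx, 2013).

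## 6 CONCLUSION AND FUTURE WORK

We determined the optimal worst-case size of a predicate-independent monotonic encoding for each constant-free program with a spare predicate. The exponent is the least fractional hypertree width of an equivalent program, and the schemes $\mathcal U_1,\mathcal U_{3/2},\mathcal U_2,\dots$ attain it. Our lower bound does not cover networks with negative weights, or models that rebuild the encoding from intermediate predictions. It would be interesting to know how much either can save while still guaranteeing an equivalent program.

## A PROOFS

### A.1 PROOF OF PROPOSITION 5

We first collect the properties of $\rho$ that are used throughout the appendix.

**Lemma A1.** *Let $S$ be a set of vertices of a graph $G$.*

1. *Number $\rho_G(S)$ is a multiple of $\frac12$, it is at least $|S|/2$, and it does not decrease when $S$ grows.*
2. *If $h$ is a graph homomorphism from $G$ to $G'$, then $\rho_{G'}(h(S))\le\rho_G(S)$.*
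3. *For fixed $w\ge1$, there are $O(\|G\|^w)$ sets $S$ with $\rho_G(S)\le w$.*

*Proof.* For claim 1, all vertices of the polytope in Definition 4 have coordinates in $\{0,\frac12,1\}$ (Nemhauser & Trotter, 1974). The constant weighting $\frac12$ is feasible, and a feasible weighting remains feasible when extended by zeros.

For claim 2, take a feasible weighting $\mu'$ of $h(S)$. For each $b\in h(S)$, choose one preimage in $S$ and give it weight $\mu'(b)$. Give all other elements of $S$ weight $0$. Two distinct adjacent chosen vertices have distinct adjacent images, so this weighting is feasible.

For claim 3, we use the bound of Atserias et al. (2013): a join query with fractional edge cover number $\rho$ has at most $N^\rho$ answers over relations with at most $N$ tuples each. Each relevant set $S$ has $j\le2w$ elements. List them, and let $K$ be the loop-free graph on $\{1,\dots,j\}$ that records their adjacencies. The list is an answer to the query that requires a vertex of $G$ for each vertex of $K$ and an edge of $G$ for each edge of $K$. By duality, the cover number of this query is $\rho_G(S)\le w$. It thus has at most $(2\|G\|)^w$ answers, and the number of choices for $K$ depends only on $w$. □

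We also use the standard fact that $T_r\subseteq T_{\mathcal P}$ holds if and only if some rule of $\mathcal P$ has a homomorphism to $r$. For the forward direction, apply $\mathcal P$ to the body of $r$ with its variables viewed as constants. For the converse, compose the homomorphism with a substitution.

*Proof of Proposition 5.* If a rule has a noninjective homomorphism to itself, replace the rule by its image. If a rule has a homomorphism to another rule, delete the latter. Both steps preserve equivalence, and the process ends with a reduced program.

Now let $\mathcal P$ be reduced, let $\mathcal P'$ be equivalent to it, and let $r\in\mathcal P$. There are a rule $r'\in\mathcal P'$ with a homomorphism $h$ to $r$, and a rule $r''\in\mathcal P$ with a homomorphism $\theta$ to $r'$. Since $\mathcal P$ is reduced, $r''=r$ and $h\theta$ is a permutation. Its inverse is one of its powers and hence a homomorphism. After replacing $\theta$ by $\theta(h\theta)^{-1}$, we may assume that $h\theta$ is the identity.

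Replacing each bag $S$ of a tree decomposition of $r'$ by $\theta^{-1}(S)$ gives a tree decomposition of $r$. Since $\theta^{-1}(S)\subseteq h(S)$, Lemma A1 gives $\rho_{G_r}(\theta^{-1}(S))\le\rho_{G_{r'}}(S)$. Hence $\mathsf{fhw}(r)\le\mathsf{fhw}(r')$, as required. □

### A.2 PROOF OF THEOREM 6

We first describe networks by tree patterns. Lemma A3 is a form of the known correspondence between monotonic GNNs and tree-shaped formulas (Tena Cucala et al., 2022; 2023; Wałęga & Cuenca Grau, 2026), applied to the encoded graph.

**Definition A2.** *A* pattern *$t$ is a finite rooted tree whose edges have colours in $\mathsf{Col}$ and whose nodes carry sets of predicates. If $\mathcal C$ is the class of MGNNs, let $\Delta_t=\emptyset$. Otherwise, let $\Delta_t$ contain each pair of distinct siblings that are joined to their parent by the same colour, listed in one fixed order.*

*A* match *of $t$ at a vertex $v$ of an encoding is a mapping $f$ from nodes to vertices such that*

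- *the root is mapped to $v$;*
- *each edge is mapped to an edge of the same colour;*
- *$f(q)\ne f(q')$ for each $(q,q')\in\Delta_t$; and*
- *feature $U$ is $1$ at $f(p)$ whenever node $p$ carries $U$.*

The *$L$-unravelling* of an encoding at $v$ is the pattern whose nodes are the coloured walks from $v$ of length at most $L$. The children of a walk are its extensions by one edge, and a walk carries the predicates whose features are $1$ at its last vertex. Mapping each walk to its last vertex is a match.

**Lemma A3.**

1. *Given a finite set of patterns for each predicate $U$, some network in $\mathcal C$ outputs $1$ for $U$ exactly at the vertices where one of these patterns matches. For the class of MGNNs, the activation can be ReLU.*
2. *Let $\mathcal M\in\mathcal C$ have $L$ layers and output $1$ for $U$ at $v$. Then $\mathcal M$ outputs $1$ for $U$ at each vertex of each encoding where the $L$-unravelling at $v$ matches.*

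*Proof.* For claim 1, we compute for each node $p$ a Boolean feature $\varphi_p$ stating that the subpattern rooted at $p$ matches. We proceed from the leaves upwards, and each layer copies all earlier features.

For MGNNs, $\varphi_p$ is a conjunction. Its conjuncts are the input features carried by $p$ and, for each child $q$ attached by a colour $c$, the maximum of $\varphi_q$ over the $c$-neighbours. A conjunction of Boolean values $z_1,\dots,z_j$ equals $\mathrm{ReLU}(z_1+\dots+z_j-j+1)$.

For max-sum MGNNs, Hall's theorem replaces the conditions on children by the following ones. For each colour $c$ and each nonempty set $Q$ of $c$-children of $p$, at least $|Q|$ of the $c$-neighbours satisfy $\bigvee_{q\in Q}\varphi_q$. With sum aggregation and $\sigma(z)=\min(1,\max(0,z))$, one layer with nonnegative weights computes any disjunction, conjunction, or such counting condition.

In both cases, the last layer adds the features of the relevant roots, and $\mathsf{cls}$ tests whether the result is at least $1$.

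For claim 2, let $f$ be a match of the unravelling. We show by induction on $\ell$ that, for each walk $p$ of length at most $L-\ell$ ending in a vertex $u$, the layer-$\ell$ vector at $f(p)$ is at least $\mathbf u^\ell$ element-wise. For $\ell=0$, this follows from the definition of a match.

For the inductive step, each $c$-neighbour of $u$ corresponds to a child of $p$. Mapping $f$ sends that child to a $c$-neighbour of $f(p)$ whose layer-$(\ell-1)$ vector is at least as large. For max-sum MGNNs, this assignment of neighbours is injective. As all features are nonnegative, each aggregate at $f(p)$ is at least the corresponding aggregate at $u$. The step follows because the matrices are nonnegative and $\sigma$ is nondecreasing. Taking $\ell=L$ and applying $\mathsf{cls}$ proves the claim. □

We next record which constants a pattern can read in $\mathcal E(G)$, regardless of which facts are present.

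**Definition A4.** *Fix a pattern $t$ and a* head predicate *$U_0$. Each node has one* body slot *for each predicate that it carries. The root also has a* head slot *with predicate $U_0$. Each slot has one* position *for each argument of its predicate.*

*A* run *on a graph $G$ is a mapping $f$ from the nodes of $t$ to the vertices of $\mathcal E(G)$ such that*

- *each edge is mapped to an edge of the same colour;*
- *$f(q)\ne f(q')$ for each $(q,q')\in\Delta_t$;*
- *each node with a slot is mapped to a named vertex $v_{\mathbf a}$, where the length of $\mathbf a$ is the arity of the slot's predicate; and*
- *for a binary body slot, the two entries of $\mathbf a$ are adjacent in $G$.*

*The* trace *$\tau$ of the run maps the positions of each slot $s$ to the entries of this tuple, which we denote by $\tau(s)$. A slot $s$ with predicate $U$ thus yields the fact $U(\tau(s))$. We write $\alpha_\tau$ for the fact of the head slot, and $F_\tau$ for the set of facts of the body slots.*

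A run with trace $\tau$ is a match in the encoding of each dataset that contains $F_\tau$ and has primal graph $G$. The next lemma is the only place where we use Definition 3.

**Lemma A5.** *If $\mathcal E$ is $\mathcal C$-monotonic and $G$ is a subgraph of $G'$, then each trace on $G$ is a trace on $G'$.*

*Proof.* Let $\tau$ be a trace on $G$. Introduce a fresh unary predicate $V$, a fresh binary predicate $E$, and a fresh predicate $U_s$ of the appropriate arity for each body slot $s$. Obtain $t'$ from $t$ by replacing the predicate of each body slot $s$ with $U_s$. By Lemma A3, some $\mathcal M'\in\mathcal C$ outputs $1$ for $U_0$ exactly where $t'$ matches.

Let $D$ contain $V(a)$ for each vertex of $G$, $E(a,b)$ for each adjacent pair of $G$, and $U_s(\tau(s))$ for each body slot. Define $D'$ in the same way from $G'$ and $\tau$. Then $D\subseteq D'$, and the primal graphs of these datasets are $G$ and $G'$.

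A run with trace $\tau$ is a match of $t'$ in the encoding of $D$. Hence $\alpha_\tau\in T_{\mathcal E,\mathcal M'}(D)\subseteq T_{\mathcal E,\mathcal M'}(D')$. It follows that $t'$ matches in the encoding of $D'$ at the vertex named by the arguments of $\alpha_\tau$. In that encoding, feature $U_s$ is $1$ only at $v_{\tau(s)}$. The match is therefore a run on $G'$ with trace $\tau$. □

A scheme may treat different constants differently. To handle this, we identify the constants with the natural numbers and consider *ordered graphs*, whose vertices are linearly ordered. For a strictly increasing mapping $g$ from the vertices of $G$ to a set $I$ of constants, we call $g(G)$ a *copy of $G$ in $I$*.

A mapping $\tau$ from positions to vertices of $G$ is a *stable trace* if there is an infinite set $I$ such that $g\tau$ is a trace on $g(G)$ for every copy $g(G)$ in $I$. We call $I$ a *witness* for $\tau$.

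We use the infinite Ramsey theorem: if the $j$-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its $j$-element subsets in one class.

**Lemma A6.** *For each ordered graph $G$ and each infinite set $I$ of constants, there is a copy of $G$ in $I$ on which every trace is stable.*

*Proof.* Copies of $G$ in $I$ correspond to subsets of $I$ with as many elements as $G$ has vertices. Classify a copy $g(G)$ by the set of all $\tau$ such that $g\tau$ is a trace on $g(G)$. There are finitely many classes, so all copies in some infinite $I'\subseteq I$ are in the same class. Each of these copies has the required property, with witness $I'$. □

*Proof of Theorem 6.* If $s_{\mathcal E}(m)$ is infinite for some $m$, we can take $r'=r$. We thus assume that it is always finite. Let $H$ be the head of $r$, let $U_0$ be its predicate, and let $L$ be the number of layers of $\mathcal M$. Order the vertices of $G_r$ arbitrarily.

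**Step 1: choosing a pattern.** Each strictly increasing mapping $g$ from the variables of $r$ to constants turns the body of $r$ into a dataset with primal graph $g(G_r)$. Since $T_r\subseteq T_{\mathcal E,\mathcal M}$, the network derives $Hg$ from this dataset. Let $t_g$ be the $L$-unravelling of its encoding at the vertex named by the arguments of $Hg$. Mapping walks to their last vertices is a run. Write its trace as $g\tau_g$, where $\tau_g$ maps positions to variables.

Each of these encodings has at most $s_{\mathcal E}(\|G_r\|)$ vertices, so there are finitely many pairs $(t_g,\tau_g)$ up to isomorphism. By Ramsey's theorem, all $g$ into some infinite set give the same pair $(t,\tau_0)$. We fix this pattern $t$. It has the following properties.

- P1. Mapping $\tau_0$ is a stable trace on $G_r$.
- P2. We have $\alpha_{\tau_0}=H$, and $F_{\tau_0}$ is a set of body atoms of $r$.
- P3. Network $\mathcal M$ outputs $1$ for $U_0$ wherever $t$ matches, by Lemma A3.

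**Step 2: choosing a trace.** A *lifting* is a triple $(G,\tau,h)$, where $G$ is an ordered graph, $\tau$ is a stable trace on $G$, and $h$ is a graph homomorphism from $G$ to $G_r$ with $h\tau=\tau_0$. By P1, $(G_r,\tau_0,\mathrm{id})$ is a lifting. The number of distinct values of a trace is at most the number of positions of $t$. We can therefore fix a lifting $(G,\tau,h)$ in which $\tau$ has as many distinct values as possible. Let $Y$ be the set of these values, and let $I$ be a witness for $\tau$.

For $y\in Y$, say that a node *reads* $y$ if $\tau$ maps one of the node's positions to $y$. Let $t_y$ be the smallest subtree of $t$ that contains all nodes reading $y$. For each node $p$, let

$$\chi(p)=\{y\in Y\mid p\in t_y\}.$$

**Step 3: counting vertices.** We show that, for each node $p$ and each integer $M\ge1$,

$$s_{\mathcal E}(M\|G\|)\ \ge\ 4^{-|\Delta_t|}\,2^{-|Y|}\,M^{\rho_G(\chi(p))}. \tag{4}$$

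Take a weighting $\mu$ that attains $\rho_G(\chi(p))$, and extend it by zeros to all vertices of $G$. Let $k_y=\lfloor M^{\mu(y)}\rfloor$. Define an ordered graph $G'$ as follows.

- Its vertices are the pairs $(y,i)$ with $y$ a vertex of $G$ and $1\le i\le k_y$, ordered lexicographically.
- Vertices $(y,i)$ and $(z,j)$ with $y\ne z$ are adjacent if $y$ and $z$ are adjacent in $G$.
- Vertex $(y,i)$ has a loop if $y$ has one. There are no other edges.

We have $k_y\le M$ for all $y$, and $k_yk_z\le M$ for distinct adjacent $y$ and $z$. Thus $\|G'\|\le M\|G\|$. The projection $\pi(y,i)=y$ is a graph homomorphism from $G'$ to $G$. By Lemma A6, we may identify $G'$ with a copy in $I$ on which every trace is stable.

Let $\mathcal I$ be the set of all vectors $\mathbf i=(i_y)_y$ with $1\le i_y\le k_y$. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we have

$$|\mathcal I|\ge2^{-|Y|}M^{\rho_G(\chi(p))}.$$

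For $\mathbf i\in\mathcal I$, the mapping $g_{\mathbf i}(y)=(y,i_y)$ is strictly increasing and has values in $I$. As $\tau$ is stable, $g_{\mathbf i}\tau$ is a trace on $g_{\mathbf i}(G)$. This graph is a subgraph of $G'$, so Lemma A5 gives a run $f_{\mathbf i}$ on $G'$ with trace $g_{\mathbf i}\tau$.

For each $(q,q')\in\Delta_t$, independently choose a uniformly random set $Z_{q,q'}$ of vertices of $\mathcal E(G')$. Call $\mathbf i$ *good* if $f_{\mathbf i}(q)\in Z_{q,q'}$ and $f_{\mathbf i}(q')\notin Z_{q,q'}$ for all these pairs. Since $f_{\mathbf i}(q)\ne f_{\mathbf i}(q')$, each $\mathbf i$ is good with probability $4^{-|\Delta_t|}$. Fix a choice of sets for which at least this fraction of $\mathcal I$ is good. To prove (4), it suffices to show that the vertices $f_{\mathbf i}(p)$ are distinct for distinct good $\mathbf i$.

Assume that $\mathbf i\ne\mathbf j$ are good and $f_{\mathbf i}(p)=f_{\mathbf j}(p)$. Choose $y$ with $i_y\ne j_y$. Then $k_y>1$, so $y\in\chi(p)$. Node $p$ does not read $y$, since otherwise $f_{\mathbf i}(p)$ and $f_{\mathbf j}(p)$ would have different names. As $p\in t_y$ and $t_y$ is minimal, at least two components of $t-p$ contain nodes that read $y$. Let $K$ be one of them.

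Define $f$ to agree with $f_{\mathbf j}$ on $K$ and with $f_{\mathbf i}$ elsewhere. Mapping $f$ preserves coloured edges because the two runs agree at $p$. For each $(q,q')\in\Delta_t$, it maps $q$ into $Z_{q,q'}$ and $q'$ outside this set, so $f(q)\ne f(q')$. The remaining conditions of Definition A4 concern single nodes and are inherited. Hence $f$ is a run on $G'$.

The trace $\tau'$ of $f$ is stable by our choice of $G'$, and it satisfies $\pi\tau'=\tau$. Thus $(G',\tau',h\pi)$ is a lifting. Projection $\pi$ maps the values of $\tau'$ onto $Y$, and these values include both $(y,i_y)$ and $(y,j_y)$. So $\tau'$ has more than $|Y|$ values, which contradicts Step 2. This proves (4). Since $s_{\mathcal E}$ is nondecreasing, we obtain

$$s_{\mathcal E}(m)=\Omega\big(m^{\rho_G(\chi(p))}\big)\quad\text{for each node }p. \tag{5}$$

**Step 4: constructing the rule.** Identify $G$ with a copy in $I$, and let $G^\circ$ be $G$ with a loop at every vertex. By Lemma A5, $\tau$ is a trace on $G^\circ$. Let $P$ be the spare predicate, and let

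$$D^\circ=F_\tau\cup\{P(a,b)\mid a\text{ and }b\text{ are adjacent in }G^\circ\}.$$

The primal graph of $D^\circ$ is $G^\circ$, so a run with trace $\tau$ is a match of $t$ in the encoding of $D^\circ$. By P3, and since no body in $\mathcal P$ mentions $P$,

$$\alpha_\tau\in T_{\mathcal E,\mathcal M}(D^\circ)\subseteq T_{\mathcal P}(D^\circ)=T_{\mathcal P}(F_\tau). \tag{6}$$

In particular, the arguments of $\alpha_\tau$ occur in $F_\tau$.

We now view the elements of $Y$ as variables. Rule $r'$ has head $\alpha_\tau$, and its body consists of $F_\tau$ and the following atoms. Take any distinct $y$ and $z$ that are adjacent in $G$ and lie together in some $\chi(p)$. Then $h(y)$ and $h(z)$ are adjacent in $G_r$, so the body of $r$ contains an atom $R(h(y),h(z))$ or $R(h(z),h(y))$. We add the corresponding atom $R(y,z)$ or $R(z,y)$.

By (6), some rule of $\mathcal P$ has a homomorphism to $r'$, so $T_{r'}\subseteq T_{\mathcal P}$. By P2, the equality $h\tau=\tau_0$, and the choice of the added atoms, $h$ restricts to a homomorphism from $r'$ to $r$. Hence $T_r\subseteq T_{r'}$.

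Finally, $t$ with the bags $\chi(p)$ is a tree decomposition of $r'$. The atom of each slot lies in the bag of its node, each added atom lies in a bag by construction, and each variable $y$ occurs exactly in the bags of $t_y$. Distinct variables of a bag that are adjacent in $G$ are also adjacent in $G_{r'}$, so $\rho_{G_{r'}}(\chi(p))\le\rho_G(\chi(p))$. Therefore $\mathsf{fhw}(r')\le\max_p\rho_G(\chi(p))$, and (5) completes the proof. □

### A.3 PROOF OF THEOREM 9

The following lemma allows the tree decomposition to depend on the substitution, which we need for Theorem 11.

**Lemma A7.** *Let $d$ and $W$ be as in Definition 7, and let $\mathcal P$ be a program. Assume that, for each $r\in\mathcal P$ and each graph homomorphism $\nu$ from $G_r$ to a graph $G$, rule $r$ has a tree decomposition in which each bag $S$ satisfies $|S|\le d$ and $\nu(S)\in W(G)$. Then an MGNN with ReLU activation realises $\mathcal P$ over the tuple scheme for $W$.*

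*Proof.* We use patterns for the class of MGNNs, so $\Delta_t=\emptyset$. For each $r\in\mathcal P$, consider its tree decompositions with bags of size at most $d$, and keep one for each set of bags that occurs. This leaves finitely many decompositions. We turn each into a pattern for the head predicate of $r$.

Insert between any two adjacent bags a node for their intersection. For each atom of $r$, attach a new leaf to a bag that contains its variables. The leaf of the head becomes the root. The leaf of each body atom carries that atom's predicate, and no other node carries a predicate. Associate with each atom its list of arguments, and with each bag or intersection a list of its variables.

Each edge now joins a bag with some list $\mathbf x$ to a node whose list is $\mathbf x\iota$ for some $\iota$. Subdivide the edge. Colour the half next to the bag by $c_\iota$ and the other half by $c'_\iota$.

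Consider a match at a named vertex in the encoding of a dataset $D$. Every edge of the encoding joins a tuple vertex to a link vertex. Hence subdivision nodes are mapped to link vertices, and all other nodes are mapped to tuple vertices. The colours ensure that, if a bag with list $\mathbf x$ is mapped to $v_{\mathbf a}$, then the neighbouring node with list $\mathbf x\iota$ is mapped to $v_{\mathbf a\iota}$. Since the bags containing a variable form a subtree, all these tuples come from one substitution $\nu$. The predicates at the leaves ensure that $\nu$ maps the body into $D$. The fact derived at the root is thus in $T_r(D)$.

Conversely, a substitution $\nu$ that maps the body into $D$ is a graph homomorphism from $G_r$ to the primal graph of $D$. By assumption, for one of the decompositions we kept, the images under $\nu$ of all lists are vertices of the encoding. Together with their link vertices, they form a match. Lemma A3 now provides the required MGNN. □

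*Proof of Theorem 9.* By Lemma A1, the family in Definition 8 is closed under subsets and its sets have at most $2w$ elements. Singletons and edges have value $1$, so the family satisfies Definition 7. A tuple scheme has $O(|W(G)|)$ vertices and edges, so claim 1 follows from Lemma A1.

For claim 2, let $h(D)\subseteq D'$. Then $h$ is a homomorphism between the primal graphs $G$ and $G'$, and by Lemma A1 it maps sets in $W(G)$ to sets in $W(G')$. Send each $v_{\mathbf a}$ to $v_{h(\mathbf a)}$, and send the link vertex for $\mathbf a$ and $\iota$ to the one for $h(\mathbf a)$ and $\iota$. This mapping preserves coloured edges and features equal to $1$. For MGNNs, it therefore takes matches to matches, and Lemma A3 gives $h(T_{\mathcal U_w,\mathcal M}(D))\subseteq T_{\mathcal U_w,\mathcal M}(D')$. If $h$ is the identity, the mapping is injective, so the same argument applies to max-sum MGNNs.

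For claim 3, pass to an equivalent program in which each rule $r$ has $\mathsf{fhw}(r)\le w$. By Lemma A1, each bag $S$ of an optimal decomposition of $r$ has at most $2w$ elements. It also satisfies $\rho_G(\nu(S))\le\rho_{G_r}(S)\le w$ for each graph homomorphism $\nu$ from $G_r$ to $G$. Thus Lemma A7 applies. □

### A.4 PROOF OF THEOREM 11

*Proof.* The body predicates of $r_n$ are distinct, so $\{r_n\}$ is reduced. Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, and consider any tree decomposition of $r_n$. If the subtrees of the variables in $X$ intersect pairwise, then they have a common node by the Helly property of subtrees, so some bag contains $X$. Otherwise, two of them are disjoint. The subtree of each $y_j$ meets both and thus contains the path between them, so some bag contains $Y$. Both $X$ and $Y$ are independent sets, so $\mathsf{fhw}(r_n)\ge n$.

The path with bags $X\cup\{y_j\}$ for $1\le j\le n$ is a tree decomposition. Each bag has value $n$, since $x_1$ and $y_j$ together have weight at most $1$. By Proposition 5, the width of $\{r_n\}$ is $n$, and Corollary 10 gives the lower bound.

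For the upper bound, let $m=\|G\|$. Call a vertex *heavy* if it has more than $\sqrt m$ neighbours, and *light* otherwise. There are at most $2\sqrt m$ heavy vertices. Let $d=n+2$, and let $W(G)$ consist of all subsets of sets of the following two kinds:

- at most $n+1$ heavy vertices; or
- one light vertex, at most $n$ of its neighbours, and at most one further heavy vertex.

This family contains all singletons and edges. There are $O(m^{(n+1)/2})$ sets of the first kind. The number of sets of the second kind is at most

$$(2\sqrt m+1)\sum_{a\text{ light}}(\deg(a)+1)^n\ \le\ (2\sqrt m+1)(\sqrt m+1)^{n-1}\cdot3m\ =\ O(m^{n/2+1}).$$

The tuple scheme for $W$ thus has the required size.

Now let $\nu$ be a graph homomorphism from $G_{r_n}$ to $G$. If all its values are heavy, the bags $X\cup\{y_j\}$ have images of the first kind.

If some $\nu(y_k)$ is light, we use the same bags. All vertices of $\nu(X)$ are neighbours of each $\nu(y_j)$. When $\nu(y_j)$ is light, the image of $X\cup\{y_j\}$ is thus a set of the second kind with light vertex $\nu(y_j)$. When $\nu(y_j)$ is heavy, the image is contained in a set of the second kind with light vertex $\nu(y_k)$.

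In the remaining case, some $\nu(x_k)$ is light, and the symmetric argument applies to the bags $Y\cup\{x_i\}$. By Lemma A7, an MGNN realises $\{r_n\}$ over this scheme. □
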